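\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PL}{\textsc{Polytree Learning}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Pot}{\mathcal{P}_{\Fa}}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\opt}{opt}

\title{On Polytree Learning via Colorful Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polytree is a directed acyclic graph that becomes a forest when arc directions are ignored. In \PL, every variable has scores for its possible parent sets, and we look for a polytree of maximum total score. Gr\"uttemeier, Komusiewicz, and Morawietz showed that an instance~$I$ with~$n$ variables is solvable in $3^n\cdot|I|^{\Oh(1)}$ time. We give a short, self-contained proof of this theorem. Each variable pays a large deposit for each of its parents, and each edge of a freely chosen spanning tree can refund one deposit. The task then becomes finding a heaviest colorful tree, which takes a single recurrence that never checks the chosen arcs for cycles. Combined with known Steiner tree algorithms, the same observation gives a running time of $(2+\varepsilon)^n\cdot|I|^{\Oh(1)}$ for every fixed $\varepsilon>0$, with no bound on the size of the parent sets.
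\end{abstract}

\section{Introduction}

Bayesian networks describe the dependencies among random variables by a directed acyclic graph (DAG). To learn such a graph from data, one usually scores the possible parent sets of each variable and searches for a DAG with the largest total score. Since inference in general networks is expensive, it is natural to restrict the search to \emph{polytrees}, the orientations of forests, where inference is efficient~\cite{Pearl}. The resulting problem, \PL, is NP-hard~\cite{Dasgupta}. This work is about its exact solution in time singly exponential in the number~$n$ of variables.

\paragraph{Related Work.}
Gaspers et al.~\cite{Gaspers} asked whether one can do substantially better than enumerating all polytrees. Gr\"uttemeier, Komusiewicz, and Morawietz~\cite{GKM} answered this with a $3^n\cdot|I|^{\Oh(1)}$-time algorithm, where~$|I|$ is the input size. Their table has four indices: a sink, its parent set, a set of further vertices, and a position in the parent set. It is filled by two recurrences, the main one gluing polytrees that overlap in one vertex. The correctness proof is left to the reader.

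Harviainen, Sommer, and Sorge~\cite[Theorem~3.1]{HSS} gave a second proof, the simplest one we are aware of. They first reduce to connected polytrees by adding a vertex. They then fill a table indexed by two nested vertex sets, distinguishing cases by how a new parent set meets the vertices processed so far. Correctness follows from a depth-first ordering of an optimal solution and two inductions with two cases each. For parent sets of constant size, they improve the running time to $(2+\varepsilon)^n\cdot|I|^{\Oh(1)}$~\cite[Theorem~3.3]{HSS}.

\paragraph{Our Results.}
We give a simpler proof of the $3^n\cdot|I|^{\Oh(1)}$ bound. The algorithm is deterministic, the parent sets may have any size, and the scores are encoded in binary.

In both earlier proofs, a partial solution is a polytree that contains all parents chosen for its vertices. The extra indices and cases serve to maintain this property. We drop it and let the vertices choose their parents anywhere. A choice that creates a cycle loses a deposit and is therefore never optimal (Lemma~\ref{lem:deposit}). As a result, \emph{any} two partial solutions on disjoint vertex sets can be joined, and a partial solution can be split at \emph{any} edge. These two facts are the whole correctness proof of the recurrence. We need no sink, no ordering of vertices or parents, and no reduction to connected polytrees.

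The recurrence itself is the standard one for colorful trees~\cite{Scott,Bruckner}, a relative of the Dreyfus--Wagner recurrence~\cite{DW}. The problem it solves is also known as the generalized minimum spanning tree problem~\cite{Myung}, and large penalties are a standard device. Our contribution is the reduction in Lemma~\ref{lem:deposit}. Section~\ref{sec:main} contains the entire proof, including that of the recurrence, and relies on no cited result.

As a by-product, Section~\ref{sec:steiner} uses known Steiner tree algorithms to remove the restriction on parent set sizes from the $(2+\varepsilon)^n\cdot|I|^{\Oh(1)}$ bound of Harviainen et al.

\section{Preliminaries}

\paragraph{Notation.}
Directed graphs have no loops. In a directed graph $(N,A)$, the \emph{parent set} of~$v$ is $P^A_v:=\{u\mid (u,v)\in A\}$. The \emph{skeleton} of $(N,A)$ is the simple undirected graph on~$N$ with edge set $\{\{u,v\}\mid (u,v)\in A\}$. We call $(N,A)$ a \emph{polytree} if it has no directed cycle and its skeleton is a forest. When the skeleton is a forest, a directed cycle can only consist of two opposite arcs. Hence, $(N,A)$ is a polytree if and only if its skeleton is a forest with exactly~$|A|$ edges.

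\paragraph{Problem Definition.}
Each vertex~$v$ of a set~$N$ of size $n\geq 1$ has a \emph{local score} $f_v\colon 2^{N\setminus\{v\}}\to\mathbb{N}_0$. We write $\score(A):=\sum_{v\in N}f_v(P^A_v)$.

\begin{center}
\begin{minipage}{.9\linewidth}
\PL\\
\textbf{Input}: $I=(N,\Fa,t)$, where $\Fa=\{f_v\mid v\in N\}$ are local scores and $t\in\mathbb{N}_0$.\\
\textbf{Question}: Does some polytree $(N,A)$ satisfy $\score(A)\geq t$?
\end{minipage}
\end{center}

We will compute $\opt(I)$, the largest score of a polytree on~$N$. Note that $\opt(I)\geq 0$.

\paragraph{Solution Structure and Input Representation.}
As in~\cite{GKM}, the input lists the vertices and all pairs $(v,P)$ with $f_v(P)>0$, together with their scores in binary. Its length is~$|I|$. The \emph{potential parent sets} of~$v$ are the members of $\Pot(v):=\{P\mid f_v(P)>0\}\cup\{\emptyset\}$. Emptying a parent set of score zero neither creates a cycle nor lowers the score. Thus, some optimal polytree uses only potential parent sets.

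\section{Parameterization by the Number of Vertices}\label{sec:main}

In this section we first express $\opt(I)$ as the weight of a heaviest colorful tree and then compute this weight.

\subsection{A Reduction to Colorful Trees}

Let~$M$ be one plus the sum of all scores listed in the input, so that $\score(A)<M$ for every arc set~$A$. We define an undirected graph~$H$. Its \emph{nodes} are the pairs $(v,P)$ with $v\in N$ and $P\in\Pot(v)$. The \emph{color} of $(v,P)$ is~$v$, and any two nodes of different colors are adjacent. A node $x=(v,P)$ and its edge to a node $y=(u,Q)$ have the weights
\[
w(x):=f_v(P)-M\cdot|P|
\qquad\text{and}\qquad
w(xy):=\begin{cases}M&\text{if } u\in P \text{ or } v\in Q,\\ 0&\text{otherwise.}\end{cases}
\]
Intuitively, a node pays a deposit of~$M$ for each parent, and an edge refunds one deposit if an arc runs along it.

For a nonempty set $S\subseteq N$, an \emph{$S$-tree} is a tree in~$H$ that has exactly one node of each color in~$S$ and no other nodes. Its weight is the sum of the weights of its nodes and edges.

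\begin{lemma}\label{lem:deposit}
The maximum weight of an $N$-tree is $\opt(I)$.
\end{lemma}

\begin{proof}
Choosing an $N$-tree amounts to choosing a potential parent set for each vertex, which defines an arc set~$A$, together with an arbitrary tree~$R$ on the vertex set~$N$. If~$R$ shares exactly~$k$ edges with the skeleton of $(N,A)$, then $k\leq|A|$ and the weight of the $N$-tree is
\[
\score(A)-M\cdot(|A|-k).
\]
If $k<|A|$, this weight is negative. If $k=|A|$, the skeleton has~$|A|$ edges and all of them lie in~$R$, so $(N,A)$ is a polytree and the weight is its score. Thus, no $N$-tree is heavier than $\opt(I)$.

Conversely, take an optimal polytree $(N,A)$ that uses only potential parent sets, and extend its skeleton to a tree~$R$ on~$N$. Then $k=|A|$, and the weight is $\opt(I)$.
\end{proof}

\subsection{An FPT Algorithm}

\begin{theorem}[first shown in~\cite{GKM}]\label{thm:main}
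There is a deterministic algorithm for \PL{} with running time $3^n\cdot|I|^{\Oh(1)}$.
\end{theorem}

\begin{proof}
For $S\subseteq N$ and a node~$x$ of color $v\in S$, let $T[S,x]$ be the maximum weight of an $S$-tree containing~$x$. Then $T[\{v\},x]=w(x)$, and for $|S|\geq 2$ we have
\begin{equation}\label{eq:rec}
T[S,x]=\max_{C,\,y}\ \bigl(T[S\setminus C,x]+w(xy)+T[C,y]\bigr),
\end{equation}
where~$C$ ranges over the nonempty subsets of $S\setminus\{v\}$ and~$y$ over the nodes with a color in~$C$. We fill the table in order of increasing~$|S|$. By Lemma~\ref{lem:deposit}, $I$ is a yes-instance if and only if $\max_x T[N,x]\geq t$.

\textit{Correctness.} An $(S\setminus C)$-tree containing~$x$ and a $C$-tree containing~$y$ are disjoint, so the edge~$xy$ joins them into an $S$-tree. This proves ``$\geq$'' in~\eqref{eq:rec}. Conversely, an $S$-tree containing~$x$ has an edge~$xy$, since $|S|\geq 2$. Deleting it leaves two trees as above, where~$C$ is the set of colors on the side of~$y$. This proves ``$\leq$''.

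\textit{Running time.} The graph~$H$ has $\Oh(|I|)$ nodes, and there are~$3^n$ pairs $(C,S)$ with $C\subseteq S\subseteq N$. Hence, we evaluate $\Oh(3^n\cdot|I|^2)$ sums in total. Each is a sum of fewer than~$2n$ node and edge weights and therefore has $|I|^{\Oh(1)}$ bits.
\end{proof}

Tracing back through the table yields a heaviest $N$-tree. Its weight is nonnegative, so by the proof of Lemma~\ref{lem:deposit} its nodes list the parent sets of an optimal polytree.

\section{Steiner Trees and Faster Algorithms}\label{sec:steiner}

The proof of Theorem~\ref{thm:main} is complete. We now record a further consequence of Lemma~\ref{lem:deposit}. In \textsc{Steiner Tree}, we are given a graph with positive integer edge costs and a set of \emph{terminals}, and we look for a cheapest tree containing all terminals. We use the following results.

\begin{theorem}[\cite{Fuchs,Nederlof}]\label{thm:steiner}
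An instance~$J$ of \textsc{Steiner Tree} with~$q$ terminals can be solved
\begin{enumerate}
\item[a)] in $(2+\varepsilon)^q\cdot|J|^{\Oh(1)}$ time for every fixed $\varepsilon>0$, where the degree of the polynomial depends on~$\varepsilon$~\cite{Fuchs}, and
\item[b)] in $2^q\cdot c\cdot|J|^{\Oh(1)}$ time and $c\cdot|J|^{\Oh(1)}$ space if all costs are at most~$c$~\cite{Nederlof}.
\end{enumerate}
\end{theorem}

To apply them, we attach one terminal to each color class, as in the usual reduction from the group version of \textsc{Steiner Tree}.

\begin{corollary}\label{cor:faster}
\PL{} can be solved
\begin{enumerate}
\item[a)] in $(2+\varepsilon)^n\cdot|I|^{\Oh(1)}$ time for every fixed $\varepsilon>0$, where the degree of the polynomial depends on~$\varepsilon$, and
\item[b)] in $2^n\cdot|I|^{\Oh(1)}$ time and polynomial space if all local scores are bounded by a polynomial in~$|I|$.
\end{enumerate}
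\end{corollary}

\begin{proof}
Assume $n\geq 2$. For each $v\in N$, add a terminal~$z_v$ to~$H$ and join it to every node~$x$ of color~$v$ by an edge of weight $w(z_vx):=w(x)$. Let $L:=1+\sum_e|w(e)|$, where the sum is over all edges of the new graph. Give each edge~$e$ the cost $L-w(e)$, an integer between~$1$ and~$2L$.

A tree containing all terminals contains a neighbor of each terminal, and thus a node of each color. It therefore has at least $2n-1$ edges. The trees of this kind with exactly $2n-1$ edges are precisely the $N$-trees with the terminals attached as leaves. The cost of such a tree is $(2n-1)L$ minus the weight of the $N$-tree. Every tree with more edges costs at least $2nL-(L-1)>(2n-1)L$. By Lemma~\ref{lem:deposit} and since $\opt(I)\geq 0$, the minimum cost is
\[
(2n-1)L-\opt(I).
\]
The constructed instance has~$n$ terminals and is computed in polynomial time. If the scores are polynomially bounded, then so is~$L$. Both statements now follow from Theorem~\ref{thm:steiner}.
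\end{proof}

\section{Conclusion}

Once acyclicity is moved from the partial solutions into the objective, \PL{} becomes a colorful tree problem, and the $3^n\cdot|I|^{\Oh(1)}$ bound follows by deleting one edge of a tree. Two questions suggest themselves. Can the running time in Corollary~\ref{cor:faster}\,b) be achieved for arbitrary binary scores? And does the reduction make existing \textsc{Steiner Tree} solvers useful for learning polytrees in practice, despite the large weights that it introduces?

\end{document}
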